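# Precision Matrix Estimation with Nonnegative Partial Correlations in Nearly Cubic Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted ℓ₁-regularized maximum likelihood estimator of a $p\times p$ precision matrix under total positivity (MTP₂) solves a log-determinant program with about $p^2/2$ sign constraints. Its Newton system costs $O(p^6)$ operations and $O(p^4)$ memory to solve directly. Existing fast methods avoid that system, and their iteration counts depend on the conditioning of the data. We show that the M-matrix structure removes this trade-off. First, the Newton direction on an arbitrary set of free variables can be computed to high accuracy in $\tilde O(p^{5/2}+p^\omega)$ operations, where $\omega$ is the matrix multiplication exponent. Second, a randomized algorithm computes the estimator itself to accuracy $\varepsilon$ in $\tilde O(p^3+p^{\omega+1/2})$ arithmetic operations in total, using $\tilde O(p^2)$ memory. This is $\tilde O(p^3)$ with fast multiplication and $\tilde O(p^{7/2})$ with classical multiplication. The bounds hold whenever the estimator exists. They hide only powers of $\log(p/\varepsilon)$ and do not depend on the data, even logarithmically. The same total cost suffices for graph Laplacian estimation.

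**Keywords:** MTP₂ distributions, M-matrix, Low-stretch spanning tree, Nested dissection, Interior-point method, Graph learning.

## 1 Introduction

A Gaussian distribution is MTP₂ exactly when its precision matrix is an M-matrix, that is, when no partial correlation is negative. The maximum likelihood estimator in this model exists from two observations (Slawski and Hein, 2015; Lauritzen et al., 2019), and it is a standard tool for learning graphs from data (Egilmez et al., 2017). This paper is about the cost of computing it.

Our starting point is the fast projected Newton-like method (FPN) of Ying et al. (2021). At an iterate $X$ the Hessian is $H=X^{-1}\otimes X^{-1}$. The projected Newton method needs $(H_{\mathcal F\mathcal F})^{-1}$, where $\mathcal F$ is the set of free variables. FPN substitutes $(H^{-1})_{\mathcal F\mathcal F}$, which reduces an iteration from $O(p^6)$ to $O(p^3)$ operations. In exchange, convergence is only linear, at a rate that depends on the instance. The published version of that work explains that superlinear directions cost much more because they cannot use the structure of the Hessian (Cai et al., 2023, Section 4).

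We show that they can use it, because $X$ is a rescaled graph Laplacian. We then bound the cost of the entire computation. There are three results.

- **Newton directions at the cost of a gradient.** For every M-matrix $X$ and every $\mathcal F$, systems in $H_{\mathcal F\mathcal F}$ can be solved in $\tilde O(p^{5/2}+p^\omega)$ operations (Theorem 4.1). The preconditioner is the Kronecker square of a spanning tree plus a correction of rank $\tilde O(p)$.
- **Additive costs of preconditioning and path following.** A barrier method takes about $\sqrt\Delta$ steps to close a gap $\Delta$. A preconditioner of quality $\kappa$ normally multiplies the work by $\sqrt\kappa$. We give an inertial iteration that needs about $\sqrt\Delta+\sqrt\kappa$ preconditioner solves (Theorem 4.2).
- **The estimator in nearly cubic time.** On every input for which it exists, the estimator is computed in $\tilde O(p^3+p^{\omega+1/2})$ operations (Theorem 4.4). With fast multiplication this is, up to logarithms, the operation count of one classically implemented FPN iteration.

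Section 2 states the problem and reviews earlier work. Section 3 describes the algorithm, Section 4 gives the guarantees, and Section 5 concludes. Appendix A contains the proofs.

**Notation:** We identify $p\times p$ matrices with vectors in $\mathbb R^{p^2}$. We write $\|y\|_P^2=\langle y,Py\rangle$ and $|Y|_X=\|X^{-1/2}YX^{-1/2}\|_F$, so that $|Y|_X=\|Y\|_H$. The Bregman divergence of $\phi$ is $D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$.

Throughout, $p\ge2$ and $0<\varepsilon\le1/2$. The symbol $\tilde O$ hides a fixed power of $\log(p/\varepsilon)$. "With high probability" means with failure probability at most $(\varepsilon/p)^C$, for any prescribed constant $C$.

We count exact operations on real numbers: arithmetic, comparisons, square roots, logarithms and random draws. We fix $\omega\in(2,3]$ such that a recursive bilinear algorithm multiplies $n\times n$ matrices in $O(n^\omega)$ operations and $O(n^2)$ memory. One may take $\omega=2.38$ (Coppersmith and Winograd, 1990). Inverses and determinants of positive definite matrices have the same cost, by block recursion.

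## 2 Problem Formulation and Related Work

### 2.1 Problem Formulation

Let $\mathcal M^p$ be the set of symmetric positive definite matrices with nonpositive off-diagonal entries. We are given a symmetric matrix $S$ with positive diagonal, symmetric weights $\lambda_{ij}\ge0$, and a symmetric set $\mathcal E$ of forbidden off-diagonal pairs. The problem of Ying et al. (2021) is

$$
\min_{X\in\mathcal M^p}\ -\log\det X+\langle S,X\rangle+\sum_{i\ne j}\lambda_{ij}|X_{ij}|\quad\text{subject to } X_{ij}=0\text{ on }\mathcal E. \tag{1}
$$

A diagonal rescaling changes the objective by a constant, so we assume $S_{ii}=1$. Define $G_{ii}=1$, $G_{ij}=0$ on $\mathcal E$, and $G_{ij}=\max(S_{ij}-\lambda_{ij},0)$ otherwise.

Our only assumption is that $G_{ij}<1$ for all $i\neq j$. It is necessary for a minimizer to exist: otherwise the objective tends to $-\infty$ along $I+s(e_i-e_j)(e_i-e_j)^\top$. We work with

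$$
f^\star=\min_{X\in\mathcal M^p}f(X),\qquad f(X)=g(X)+\langle G,X\rangle,\qquad g(X)=-\log\det X. \tag{2}
$$

Let $X^\flat$ be obtained from $X$ by zeroing the entries at which $G_{ij}=0$.

**Proposition 2.1.** *Problems (1) and (2) have the same optimal value and the same unique minimizer $X^\star$. For every $X\in\mathcal M^p$, the matrix $X^\flat$ is feasible for (1), with objective value $f(X^\flat)\le f(X)$.*

### 2.2 Related Work

Block coordinate methods for (1) were given by Slawski and Hein (2015) and Egilmez et al. (2017). Ying et al. (2021) put their cost at $O(p^4)$ per cycle. Newton-type methods with iterative inner solvers exist for max-det completion (Zhang et al., 2018) and Laplacian estimation (Medvedovsky et al., 2023). None of these comes with a data-independent total cost.

Interior-point methods apply to determinant maximization (Vandenberghe et al., 1998), but use Newton systems of order $p^2$. For linear semidefinite programs of this size, Huang et al. (2022) reduce the total cost to about that of one such system, $p^{2\omega}$. We know of no earlier high-accuracy bound below $p^4$ for all instances of (1). Echave-Sustaeta Rodríguez et al. (2026) apply spectral sparsification to MTP₂ estimators, with the different aim of obtaining a sparser model.

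Several tools below are borrowed.

- Sampling edges by leverage is due to Spielman and Srivastava (2011). Scaling up a tree and sampling by stretch is due to Koutis et al. (2014).
- Nested dissection is due to George (1973) and Lipton et al. (1979). Kyng et al. (2018) combine it with combinatorial preconditioning, and Dong et al. (2023) with lazy interior-point updates. Our update schedule follows Lee and Vempala (2021).
- Hessian-driven damping goes back to Alvarez et al. (2002). Our Lyapunov function modifies a standard one for accelerated methods (Wilson et al., 2021). Quadratic extensions of barriers appear in Kathuria et al. (2020).

The new ingredients are the preconditioner for the Kronecker square, damping by the barrier alone to obtain the additive bound, and a path whose cost is independent of the data.

## 3 Proposed Algorithm

The algorithm follows a barrier path in $\tilde O(\sqrt p)$ steps. Each step builds a preconditioner and runs $\tilde O(\sqrt p)$ inner iterations on a model of the objective.

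### 3.1 Constructing the Preconditioner

**Lemma 3.1.** *Let $X\in\mathcal M^p$ and $H=X^{-1}\otimes X^{-1}$. In $\tilde O(p^\omega)$ operations, with high probability, one can construct*

$$
A=8p\,T\otimes T+\sum_{l}a_la_l^\top,\qquad P=A^{-1},\qquad Q=Z\otimes Z,
$$

*in implicit form, with the following properties. The matrix $T$ is positive definite and its graph is a forest. There are $\tilde O(p)$ vectors $a_l$, each with at most four nonzero entries. A product with $Q$ costs $\tilde O(p^2)$. Both $P$ and $Q$ commute with transposition of $p\times p$ matrices, and*

$$
P\preceq H\preceq Q\preceq81H,\qquad Q\preceq4000p\,P. \tag{3}
$$

The advantage of $T\otimes T$ is that it remains easy to factor after any change of its diagonal or any deletion of rows and columns.

**Lemma 3.2.** *Fix a forest on $[p]$. Let $B\succ0$ satisfy $B_{(i,j),(k,l)}=0$ unless $i,k$ are equal or adjacent and $j,l$ are equal or adjacent. Suppose $\tilde O(p)$ terms $\pm aa^\top$ are added to $B$ in batches, where each $a$ has at most four nonzero entries. Suppose the matrix is positive definite after every batch.*

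*After $\tilde O(p^\omega)$ preprocessing, a batch of size $b$ can be processed in $\tilde O(p^2b^{\omega-2})$ operations. A system in the current matrix can be solved exactly in $\tilde O(p^2)$ operations. The memory used is $\tilde O(p^2)$.*

### 3.2 Minimizing the Model with Barrier Damping

Let $\phi(x)=-\sum_i\log|x_i|$ on an open orthant $\mathcal O$. Consider $m=q+\phi$, where $q$ is quadratic and

$$
0\prec\Pi\preceq\nabla^2q\preceq\kappa\Pi .
$$

We discretize the dynamics

$$
\Pi(\ddot x+2\dot x)+\nabla^2\phi(x)\dot x+\nabla m(x)=0 .
$$

The inertia compensates for the weak preconditioner. The term $\nabla^2\phi\,\dot x$ makes motion in the barrier metric dissipate energy, which limits how far the coordinates move in relative terms.

Let $\chi$ be the $C^2$ function that equals $-\log s$ on $[1/2,2]$ and is quadratic on each complementary half-line. Thus $1/4\le\chi''\le4$. Fix $R\ge\kappa$ and $\eta\in(0,1]$, and set

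$$
h=\kappa^{-1/2},\qquad\zeta=\frac{h\eta}{40R^2},\qquad N=\lceil32\sqrt\kappa\,\log(3R/\eta)\rceil .
$$

Starting from $(x,v)=(x_0,0)$ with $x_0\in\mathcal O$, repeat the following $N$ times.

1. Put $\Lambda=\operatorname{diag}(x_i^{-2})$, $W=\Pi/h+\Lambda$, $\tilde\phi(y)=\phi(x)+\sum_i\chi(y_i/x_i)$ and $\tilde m=q+\tilde\phi$.
2. Find $d$ with $\|\nabla\Psi(d)\|_{W^{-1}}\le\zeta\|d\|_W$, where
$$
\Psi(d)=\tfrac1{2h}\|d-hv\|_\Pi^2+\|d\|_\Pi^2+D_{\tilde\phi}(x+d,x)+h\,\tilde m(x+d).
$$
3. With $r=\|d\|_\Lambda$ and $\tau=1/\max(1,2r)$, update
$$
(x,v)\leftarrow(1-\tau)(x,v)+\tau(x+d,\ d/h). \tag{4}
$$

Since $\|\tau d\|_\Lambda\le1/2$, the new point lies in $\mathcal O$, in the region where $\tilde\phi=\phi$.

Step 2 is well conditioned. The Hessian $\nabla^2\Psi=(1/h+2)\Pi+h\nabla^2q+(1+h)\nabla^2\tilde\phi$ lies between $W/4$ and $8W$ everywhere. Let $\bar\Lambda$ be any diagonal matrix within a factor $e^2$ of $\Lambda$. Gradient descent from $d=0$, preconditioned by $\Pi/h+\bar\Lambda$, contracts the distance to the minimizer by an absolute constant factor per iteration. It therefore meets the test in $O(\log(1/\zeta))$ iterations.

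### 3.3 Following the Path

From now on $\mathcal O$ is the orthant of matrices with positive diagonal and negative off-diagonal entries, and $\phi(X)=-\sum_{i,j}\log|X_{ij}|$. Let $\mathcal K=\mathcal M^p\cap\mathcal O$. Define

$$
X^\circ=I+\frac1p\sum_{i<j}\frac{(e_i-e_j)(e_i-e_j)^\top}{1-G_{ij}},\qquad\psi(X)=D_g(X,X^\circ)+D_\phi(X,X^\circ).
$$

For $t>0$ let $F_t=f+t\psi$ and $\nu(t)=\min_{\mathcal K}F_t$. The minimum is attained at a point $X_t$, because $f\geq f^\star$ and $\psi$ has compact sublevel sets. Put

$$
\delta(t)=\min(1,tp),\qquad c_0=10^{-5},\qquad\rho=1-\frac1{2\sqrt p}.
$$

The routine $\mathrm{Step}(X,t)$ has four parts.

1. Set $\hat X=(1-\gamma)X+\gamma X^\circ$, where $\gamma=c_0\delta(t)/p^2$.
2. Construct $P,Q$ at $\hat X$ by Lemma 3.1, and define
$$
M(Y)=F_t(\hat X)+\langle\nabla(F_t-t\phi)(\hat X),Y-\hat X\rangle+(1+t)\|Y-\hat X\|_Q^2+t\big(\phi(Y)-\phi(\hat X)\big).
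$$
3. Run (4) on $m=M/t$ from $x_0=\hat X$. Use $\Pi=2(1+t)P/t$, $\kappa=4000p$, $\eta=c_0p^{-4}$ and $R=(p/\varepsilon)^C$, with $C$ a large absolute constant. Let $Y$ minimize $M$ among $x_0,\dots,x_N$.
4. If $|Y-\hat X|_{\hat X}\le1/2$, return $Y$. Otherwise return $\hat X+(Y-\hat X)/(4|Y-\hat X|_{\hat X})$.

**Algorithm 1** (Tree-preconditioned barrier method)

1. Set $X\leftarrow X^\circ$ and $t\leftarrow p^4$.
2. Compute $X'=\mathrm{Step}(X,t)$.
3. If $F_t(X')\le F_t(X)-c_0\delta(t)$, set $X\leftarrow X'$ and go to 2.
4. If $t>\varepsilon^2/(100p^4)$, set $t\leftarrow\rho t$ and go to 2.
5. Return $X^\flat$.

### 3.4 Computational Complexity

**Lemma 3.3.** *With high probability, one call of Step takes $\tilde O(p^{5/2}+p^\omega)$ operations and $\tilde O(p^2)$ memory. All its inner iterates are symmetric matrices.*

Evaluating $F_t$ costs $O(p^\omega)$, so it remains to count the calls.

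## 4 Theoretical Results

### 4.1 The Newton Direction

**Theorem 4.1.** *Let $X\in\mathcal M^p$, $H=X^{-1}\otimes X^{-1}$, $\mathcal F\subseteq[p]^2$ and $b\in\mathbb R^{\mathcal F}$. Put $d^\star=(H_{\mathcal F\mathcal F})^{-1}b$. With high probability, a vector $d$ satisfying*

$$
\|d-d^\star\|_{H_{\mathcal F\mathcal F}}\le\varepsilon\|d^\star\|_{H_{\mathcal F\mathcal F}}
$$

*can be computed in $\tilde O(p^{5/2}+p^\omega)$ operations and $\tilde O(p^2)$ memory.*

With classical multiplication, the projected Newton direction of Bertsekas (1982) thus has the same time and memory cost as the FPN direction, up to logarithms.

### 4.2 Convergence Analysis

We first analyze the inner iteration, in the general setting of Section 3.2.

**Theorem 4.2.** *Let $u\in\mathcal O$ satisfy*

$$
m(x_0)-m(u)+D_\phi(u,x_0)+\tfrac12\|u-x_0\|_\Pi^2\le R. \tag{5}
$$

*Then the iterates of (4) satisfy*

$$
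\min_{0\le k\le N}m(x_k)\le\max\{m(x_0)-\kappa,\ m(u)+\eta\}.
$$

Any upper bound on the quality of the preconditioner may serve as $\kappa$. Replacing $\kappa$ by $\max(\kappa,\Delta)$ shows that a gap $\Delta$ is closed in $O((\sqrt\kappa+\sqrt\Delta)\log(3R/\eta))$ iterations.

**Proposition 4.3.** *Let $\varepsilon^2/(200p^4)\le t\le p^4$. Let $X\in\mathcal K$ satisfy $F_t(X)\le f(X^\circ)$, and suppose (3) holds at $\hat X$. Then $X'=\mathrm{Step}(X,t)$ lies in $\mathcal K$. If moreover $F_t(X)-\nu(t)>\delta(t)$, then $F_t(X')\le F_t(X)-c_0\delta(t)$.*

The main result follows.

**Theorem 4.4.** *Suppose Problem (1) has a minimizer. With high probability, Algorithm 1 stops after $O(\sqrt p\,\log^2(p/\varepsilon))$ calls of Step and returns a feasible matrix $X$ with*

$$
f(X)\le f^\star+\varepsilon,\qquad\big\|(X^\star)^{-1/2}X(X^\star)^{-1/2}-I\big\|_F^2\le6\varepsilon .
$$

*It uses $\tilde O(p^3+p^{\omega+1/2})$ operations and $\tilde O(p^2)$ memory, uniformly in $S$, $\lambda$ and $\mathcal E$.*

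No sparsity, strict complementarity or bound on a condition number is assumed.

### 4.3 Graph Laplacian Estimation

Since the cost does not depend on the data, nearly singular limits of (1) are covered as well. Fix a connected graph on $[p]$ with edge costs $c_e>0$. For weights $w\ge0$, let $L(w)$ be the Laplacian, and let $L_-(w)$ be $L(w)$ without its last row and column.

**Corollary 4.5.** *Within the bounds of Theorem 4.4, one can minimize*

$$
f_L(w)=-\log\det L_-(w)+\langle c,w\rangle
$$

*over $w\ge0$ to additive accuracy $2\varepsilon$.*

With $c_{ij}=S_{ii}+S_{jj}-2S_{ij}+2\lambda_{ij}$, this is the Laplacian-constrained estimator of Egilmez et al. (2017).

## 5 Conclusions

The Hessian of the MTP₂ likelihood keeps usable structure on every free set. As a result, the estimator can be computed in nearly cubic time and nearly quadratic memory on every input for which it exists. These are bounds in exact arithmetic. We have not analyzed rounding errors, optimized constants or run experiments, and we make no claim about practical speed. Whether the total cost can be lowered to $\tilde O(p^\omega)$ on all inputs remains open.

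## A Proofs

We use two elementary facts throughout.

First, let $\xi(s)=s-1-\log s$. From $2\log s\le s$ and $\xi(s)\ge(s-1)^2/(2\max(1,s))$ we get

$$
s\le2+2\xi(s),\qquad(s-1)^2\le4\xi(s)(1+\xi(s)). \tag{6}
$$

We have $D_\phi(u,x)=\sum_i\xi(u_i/x_i)$, and $D_g(Y,X)$ is the sum of $\xi$ over the eigenvalues of $X^{-1}Y$.

Second, every $X\in\mathcal M^p$ has an entrywise nonnegative inverse, so $v=X^{-1}\mathbf 1$ is positive. The matrix $\operatorname{diag}(v)X\operatorname{diag}(v)$ has positive row sums. It is therefore the Laplacian of a connected graph on $\{0,\dots,p\}$ with row and column $0$ removed. Undoing the scaling gives

$$
X=\sum_eb_eb_e^\top,\qquad\text{each } b_e \text{ of the form }\alpha e_i-\beta e_j,\quad i\neq j,\ \alpha\ge\beta\ge0. \tag{7}
$$

### A.1 Proof of Proposition 2.1

**Lemma A.1.** *Problem (2) has a unique minimizer $X^\star$, and:*

*(a) $\Gamma:=f(X^\circ)-f^\star\le p(1+\log p)\le p^2$.*

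*(b) $\nu(t)-f^\star\le tp^2(5+2\log(1/t))$ for $0<t\le1$.*

*(c) $\nu(p^4)\ge f(X^\circ)-9$.*

*Proof.* We first show that every $X\in\mathcal M^p$ satisfies

$$
\operatorname{tr}\big((X^\circ)^{-1}X\big)\le p\langle G,X\rangle,\qquad\sum_{i,j}\frac{X_{ij}}{X^\circ_{ij}}\le3p\langle G,X\rangle. \tag{8}
$$

By linearity it suffices to treat one term $bb^\top$ of (7). With $d=1-G_{ij}$ we have $b^\top Gb=(\alpha-\beta)^2+2d\alpha\beta$. Write $b=(\alpha-\beta)e_i+\beta(e_i-e_j)$. Since $X^\circ\succeq I$ and $X^\circ\succeq(e_i-e_j)(e_i-e_j)^\top/(pd)$,

$$
b^\top(X^\circ)^{-1}b\le2(\alpha-\beta)^2+2pd\beta^2\le p\,b^\top Gb .
$$

This is the first inequality. In the second, the off-diagonal entries contribute $2pd\alpha\beta\le p\,b^\top Gb$. Each of the two diagonal entries contributes $b_k^2/X^\circ_{kk}\le b^\top(X^\circ)^{-1}b$, by Cauchy–Schwarz. This proves (8).

By (8), $f$ has compact sublevel sets in $\mathcal M^p$. It is strictly convex, so $X^\star$ exists and is unique. Optimality along the ray through $X^\star$ gives $\langle G,X^\star\rangle=p$. Also $\langle G,X^\circ\rangle=2p-1$.

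(a) By (8) and the AM–GM inequality, $\Gamma\le p+\log\det((X^\circ)^{-1}X^\star)\le p+p\log p$.

(b) Let $Y=X^\star+tX^\circ$. Then $f(Y)\le f^\star+2pt$. By (8), $\psi(Y)\le4p^2+(p+p^2)\log(1/t)$. Now use $\nu(t)\le F_t(Y)$.

(c) Let $t=p^4$ and $Y=X_t-X^\circ$. Then $\psi(X_t)\le\Gamma/t\le p^{-2}$. By (6),

$$
|Y|_{X^\circ}^2+\sum_{i,j}(Y_{ij}/X^\circ_{ij})^2\le9/p^2 .
$$

So $X^\circ+pY/3$ lies in the closure of $\mathcal M^p$, where $\langle G,\cdot\rangle\ge0$. Hence $\langle G,Y\rangle\ge-6$. Convexity gives $g(X_t)-g(X^\circ)\ge-\sqrt p\,|Y|_{X^\circ}\ge-3$. ∎

*Proof of Proposition 2.1.* Let $v=X^{-1}\mathbf 1$. Since $X^\flat\ge X$ entrywise, every $Y$ on the segment from $X$ to $X^\flat$ satisfies $Yv>0$. Its off-diagonal entries are nonpositive, so $Y\in\mathcal M^p$ by scaled diagonal dominance.

The derivative of $\log\det$ along the segment is $\langle Y^{-1},X^\flat-X\rangle\ge0$. The term $\langle G,\cdot\rangle$ is constant along it. Thus $f(X^\flat)\le f(X)$.

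The objective of (1) is at least $f$ on its feasible set, and equals $f$ at $X^\flat$. The remaining claims follow from the uniqueness in Lemma A.1. ∎

### A.2 Proof of Theorem 4.1

Apply Lemma 3.1. The inequalities (3) pass to principal submatrices. With $\mathcal I$ the complement of $\mathcal F$,

$$
(P_{\mathcal F\mathcal F})^{-1}=A_{\mathcal F\mathcal F}-A_{\mathcal F\mathcal I}(A_{\mathcal I\mathcal I})^{-1}A_{\mathcal I\mathcal F}.
$$

The matrix $A$ has $\tilde O(p^2)$ nonzero entries. Lemma 3.2 applies to $A_{\mathcal I\mathcal I}$ padded with an identity block. So $(P_{\mathcal F\mathcal F})^{-1}$ can be applied in $\tilde O(p^2)$ operations after $\tilde O(p^\omega)$ preprocessing.

Run $O(\sqrt p)$ Chebyshev iterations for $Q_{\mathcal F\mathcal F}$ with preconditioner $P_{\mathcal F\mathcal F}$. This defines a symmetric linear operator within a factor two of $(Q_{\mathcal F\mathcal F})^{-1}$, hence within a constant factor of $(H_{\mathcal F\mathcal F})^{-1}$. One application costs $\tilde O(p^{5/2})$.

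Richardson iteration for $H_{\mathcal F\mathcal F}$, preconditioned by this operator, reaches the stated accuracy in $O(\log(1/\varepsilon))$ steps. Each product with $H_{\mathcal F\mathcal F}$ takes two multiplications by $X^{-1}$. ∎

### A.3 Proof of Theorem 4.2

We may assume that $m(u)\le m(x_0)$ and that $m(x_k)>m(x_0)-\kappa$ for all $k\le N$. Otherwise there is nothing to prove. Define

$$
E(x,v)=m(x)+\tfrac12\|v\|_\Pi^2,
$$

$$
V(x,v)=q(x)-q(u)+\langle\nabla\phi(x),x-u\rangle+\tfrac12\|x+v-u\|_\Pi^2 .
$$

Equivalently,

$$
V(x,v)=m(x)-m(u)+D_\phi(u,x)+\tfrac12\|x+v-u\|_\Pi^2. \tag{9}
$$

So $V(x_0,0)\le R$ by (5).

**Convexity.** Fix one iteration with state $(x,v)$. Let $\tilde E,\tilde V$ be defined as $E,V$ with $\tilde\phi$ in place of $\phi$. They agree with $E,V$ at both the old and the new state.

Both are jointly convex. For $\tilde V$ it suffices to check that $s\mapsto\chi'(s)(s-a)$ is convex for $a>0$. Its derivative is continuous, equals $-a/s^2$ on $[1/2,2]$, and has slope $2\chi''>0$ outside. So the derivative is increasing.

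**One step.** Write

$$
y=x+d,\quad w=d/h,\quad s=\nabla\tilde\phi(y)-\nabla\tilde\phi(x),\quad e=\nabla\Psi(d),\quad\sigma=\|w\|_\Pi^2+r^2/h .
$$

Then $\|d\|_W^2=h\sigma$, and

$$
\Pi(w-v)+2h\Pi w+s+h\nabla\tilde m(y)=e,\qquad\langle w,s\rangle\ge\frac{r^2}{4h},\qquad\langle w,e\rangle\le\zeta\sigma. \tag{10}
$$

**Decrease of $E$.** Convexity, (10) and $\zeta\le h/40$ give

$$
\tilde E(y,w)-E(x,v)\le\langle w,h\nabla\tilde m(y)+\Pi(w-v)\rangle\le\zeta\sigma-2h\|w\|_\Pi^2-\frac{r^2}{4h}\le-\frac{r^2}{8h}.
$$

By convexity, the update (4) decreases $E$ by at least $\tau r^2/(8h)$. The total decrease is less than $\kappa=h^{-2}$, so $\sum_k\tau_kr_k^2\le8/h$. Since $1/\tau\le1+4\tau r^2$, we obtain $\sum_k1/\tau_k\le N+32/h\le2N$. By Cauchy–Schwarz,

$$
\sum_{k<N}\tau_k\ge N/2. \tag{11}
$$

The monotonicity of $E$ also gives $\|v\|_\Pi^2\le2\kappa\le2R$ at every state.

**Decrease of $V$.** Put $z=y+w$. The increments of the three parts of $\tilde V$ satisfy

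$$
\begin{aligned}
q(y)-q(x)&\le h\langle\nabla q(y),w\rangle,\\
\langle\nabla\tilde\phi(y),y-u\rangle-\langle\nabla\tilde\phi(x),x-u\rangle&\le\langle s,y-u\rangle+h\langle\nabla\tilde\phi(y),w\rangle,\\
\tfrac12\|z-u\|_\Pi^2-\tfrac12\|x+v-u\|_\Pi^2&\le\langle z-u,\ e-h\Pi w-s-h\nabla\tilde m(y)\rangle .
\end{aligned}
$$

The second line drops the term $-\langle s,d\rangle\le0$. The third uses (10). Adding them,

$$
\tilde V(y,w)-V(x,v)\le-\langle w,s\rangle-h\langle y-u,\nabla\tilde m(y)\rangle-h\langle z-u,\Pi w\rangle+\langle z-u,e\rangle .
$$

Now substitute

$$
\langle y-u,\nabla q(y)\rangle\ge q(y)-q(u)+\tfrac12\|y-u\|_\Pi^2,
$$

$$
2\langle z-u,\Pi w\rangle=\|z-u\|_\Pi^2+\|w\|_\Pi^2-\|y-u\|_\Pi^2 .
$$

Since $\frac h2\|w\|_\Pi^2+\frac{r^2}{4h}\ge\frac h4\sigma$, this gives

$$
(1+h)\tilde V(y,w)\le V(x,v)-\tfrac h4\sigma+\langle z-u,e\rangle. \tag{12}
$$

Because $z-u=(x-u)+(1+h)w$,

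$$
\langle z-u,e\rangle\le2\zeta\sigma+\zeta\sqrt{h\sigma}\,\|x-u\|_W\le\tfrac52\zeta\sigma+\tfrac\zeta2\big(\|x-u\|_\Pi^2+\|x-u\|_\Lambda^2\big).
$$

Assume inductively that $V(x,v)\le R$. Since $m(x)-m(u)\ge-R$, the last two terms of (9) sum to at most $2R$. With $\|v\|_\Pi^2\le2R$ this gives $\|x-u\|_\Pi^2\le12R$. By (6) it also gives $\|x-u\|_\Lambda^2\le24R^2$. Therefore (12) yields

$$
(1+h)\tilde V(y,w)\le V(x,v)+18\zeta R^2\le V(x,v)+h\eta/2 .
$$

By convexity of $\tilde V$, consecutive values of $V$ satisfy

$$
V_{k+1}-\frac\eta2\le\Big(1-\frac{\tau_kh}{1+h}\Big)\Big(V_k-\frac\eta2\Big).
$$

This closes the induction. With (11) and (9), $m(x_N)-m(u)\le V_N\le\eta/2+R\exp(-hN/4)\le\eta$. ∎

### A.4 Proof of Proposition 4.3

Write $F=F_t$, $\delta=\delta(t)$ and $|\cdot|=|\cdot|_{\hat X}$. For $Y\in\mathcal K$,

$$
M(Y)-F(Y)=(1+t)\big(\|Y-\hat X\|_Q^2-D_g(Y,\hat X)\big).
$$

For $-1/2\le s\le1/2$ we have $\xi(1+s)\le s^2$ and $\xi(1/(1+s))\ge2s^2/9$. So if $Y\in\mathcal O$ is symmetric and $|Y-\hat X|\le1/2$, then $Y\in\mathcal K$ and

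$$
F(Y)\le M(Y)\le F(Y)+81(1+t)|Y-\hat X|^2,\qquad D_g(\hat X,Y)\ge\tfrac29|Y-\hat X|^2. \tag{13}
$$

**The returned point.** Let $Y$ be as in part 3 of Step, so that $M(Y)\le M(\hat X)=F(\hat X)$. Suppose part 4 shortens the step, by the factor $\theta=1/(4|Y-\hat X|)<1/2$. Strong convexity then gives

$$
M(X')\le M(\hat X)-\theta(1-\theta)|Y-\hat X|^2\le M(\hat X)-1/16 .
$$

In both cases of part 4, (13) shows that $X'\in\mathcal K$ and

$$
F(X')\le\max\{M(Y),\ F(\hat X)-1/16\}\le F(\hat X). \tag{14}
$$

By convexity, $F(\hat X)\le f(X^\circ)$ and $F(\hat X)\le F(X)+\gamma\Gamma\le F(X)+c_0\delta$.

Now suppose $F(X)-\nu(t)>\delta$. If $F(\hat X)-\nu(t)\le\delta/2$, then (14) finishes the proof. Assume otherwise. It suffices to show $M(Y)\le F(\hat X)-2c_0\delta$.

**A comparison point.** Let $U_1$ be the point farthest from $\hat X$ on the segment $[\hat X,X_t]$ with $|U_1-\hat X|\le1/2$. Put $\Delta=F(\hat X)-F(U_1)$. Since $F$ decreases along the segment,

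$$
\Delta\ge D_F(\hat X,U_1)\ge\tfrac29(1+t)|U_1-\hat X|^2 .
$$

Either $U_1=X_t$ or $|U_1-\hat X|=1/2$. Hence $\Delta\ge\min(\delta/2,1/18)\ge\delta/18$. For $U=\hat X+(U_1-\hat X)/729$, (13) gives

$$
M(U)\le F(\hat X)-\frac{\Delta}{729}+\frac{81\cdot9\,\Delta}{2\cdot729^2}=F(\hat X)-\frac\Delta{1458}\le F(\hat X)-3c_0\delta .
$$

**Checking (5) for $u=U$.** By (13), $M(U)\ge f^\star$, so $m(\hat X)-m(U)\le\Gamma/t$. By (3), $\frac12\|U-\hat X\|_\Pi^2\le(1+t)/t$. Entrywise,

$$
\frac12\le\frac{U_{ij}}{\hat X_{ij}}\le1+\frac{(X_t)_{ij}}{\gamma X^\circ_{ij}} .
$$

Using $\psi(X_t)\le\Gamma/t$ and (6), we get $D_\phi(U,\hat X)\le p^2+(2p^2+2\Gamma/t)/\gamma$. All three bounds are $(p/\varepsilon)^{O(1)}$, so (5) holds.

Finally, $t\kappa\ge\delta$ and $t\eta\le c_0\delta$. Theorem 4.2 therefore gives $M(Y)\le F(\hat X)-2c_0\delta$. ∎

### A.5 Proof of Theorem 4.4

Suppose first that every construction of Lemma 3.1 succeeds. Since $\psi\ge0$, the value $F_t(X)$ never increases, so it stays at most $f(X^\circ)$.

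Let $t_j=p^4\rho^j$ and $\delta_j=\delta(t_j)$. The algorithm has stages $j=0,\dots,J$, where $J=O(\sqrt p\,\ell)$ and $\ell=\log(p/\varepsilon)$. Each stage ends with one rejected call. By Proposition 4.3, the iterate $X^{(j)}$ at that moment satisfies

$$
F_{t_j}(X^{(j)})\le\nu(t_j)+\delta_j. \tag{15}
$$

**Accuracy.** At $t=t_J$, Lemma A.1(b) gives

$$
f(X^{(J)})-f^\star\le tp^2(6+2\log(1/t))\le10p^2\sqrt t\le\varepsilon .
$$

Proposition 2.1 transfers this to the output $X$. First-order optimality gives $D_g(X,X^\star)\le f(X)-f^\star$, and (6) gives the bound $4\varepsilon(1+\varepsilon)\le6\varepsilon$.

**Number of calls.** Let $\Delta_j$ be the gap $F_{t_j}(X)-\nu(t_j)$ at the start of stage $j$. That stage makes at most $1+\Delta_j/(c_0\delta_j)$ calls. By Lemma A.1(c), $\Delta_0\le9$.

Put $d_j=\nu(t_j)-\nu(t_{j+1})\ge0$ for $j\ge-1$. Evaluating $F_{t_{j+1}}$ and $F_{t_{j-1}}$ at $X^{(j)}$ and using (15),

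$$
\Delta_{j+1}\le\delta_j+d_j-(t_j-t_{j+1})\psi(X^{(j)}),\qquad d_{j-1}\le\delta_j+(t_{j-1}-t_j)\psi(X^{(j)}).
$$

Since $t_j-t_{j+1}=\rho(t_{j-1}-t_j)$, it follows that

$$
\Delta_{j+1}\le2\delta_j+d_j-\rho d_{j-1}.
$$

Let $a_j=d_j/\delta_j$. Using $\delta_j/2\le\delta_{j+1}\le\delta_j$, the sum telescopes:

$$
\frac12\sum_{j=1}^J\frac{\Delta_j}{\delta_j}\le2J+\sum_{j=0}^{J-1}(a_j-\rho a_{j-1})\le2J+a_{J-1}+(1-\rho)\sum_{j=0}^{J-2}a_j. \tag{16}
$$

For $t_j\ge1/p$ we have $a_j=d_j$. These terms sum to at most $\Gamma=O(p\ell)$.

For $t_j<1/p$, which includes $j=J-1$, we use the identity $F_{\rho t}=\rho F_t+(1-\rho)f$. It gives $d_j\le(1-\rho)(\nu(t_j)-f^\star)$. By Lemma A.1(b), $a_j=O(\sqrt p\,\ell)$.

So the right side of (16) is $O(\sqrt p\,\ell^2)$. A union bound over this many calls controls the failure probability, and Lemma 3.3 gives the cost. ∎

### A.6 Proof of Corollary 4.5

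Let $\theta=\varepsilon^2c_{\min}/(36p^8c_{\max}^2)$. Take $\lambda=0$, let $\mathcal E$ be the set of non-edges, and put $S_{ii}=1$ and $S_{ij}=1-\theta c_{ij}/2$ on edges. Testing $X=L(w)/\theta+e_pe_p^\top$ shows that

$$
f^\star\le\inf f_L+1+(p-1)\log\theta .
$$

Let $X$ be the output of Theorem 4.4. Put $w_{ij}=\theta|X_{ij}|$, $s=X\mathbf 1$ and $\sigma=\mathbf 1^\top X\mathbf 1$. Then

$$
X=L(w)/\theta+\operatorname{diag}(s),\qquad\langle G,X\rangle=\sigma+\langle c,w\rangle .
$$

Comparing $X$ with its best scalar multiple gives $p\,\xi(\langle G,X\rangle/p)\le\varepsilon$. By (6), $\langle G,X\rangle\le3p$. Cauchy–Schwarz now gives

$$
s_i^2\le\sigma X_{ii}\le3p\big(3p/(\theta c_{\min})+|s_i|\big).
$$

Hence $\theta|s_i|\le6p\sqrt{\theta/c_{\min}}=\varepsilon/(p^3c_{\max})=:\beta$.

Form $w'$ by adding $\beta p^2$ to the weights on one spanning tree. This raises $\langle c,w\rangle$ by at most $\varepsilon$. For a tree with unit weights, the trace of $L_-^{-1}$ is the sum of the distances to vertex $p$, which is at most $p^2$. So $L_-(w')\succeq L_-(w)+\beta I\succeq\theta X_-$, where $X_-$ omits the last row and column.

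Fischer's inequality in the basis $e_1,\dots,e_{p-1},\mathbf 1$ gives $\det X\le\sigma\det X_-$. As $\sigma-\log\sigma\ge1$,

$$
f(X)\ge f_L(w')-\varepsilon+1+(p-1)\log\theta .
$$

Thus $f_L(w')\le\inf f_L+2\varepsilon$. ∎

### A.7 Proof of Lemma 3.1

We use three published results.

- **(F1)** Let $Y_l$ be independent random $n\times n$ matrices with $0\preceq Y_l\preceq\beta B$ and $\sum_l\mathbb EY_l\preceq B$, where $B\succ0$. Then $-B/2\preceq\sum_l(Y_l-\mathbb EY_l)\preceq B/2$, except with probability at most $2n\exp(-1/(10\beta))$. This is a case of the matrix Bernstein inequality (Tropp, 2012).
- **(F2)** A connected graph with $k$ edges of arbitrary positive lengths has a spanning tree of total stretch $O(k\log^3k)$, computable in $O(k\log^2k)$ operations. The stretch of an edge is the tree distance between its ends divided by its length (Elkin et al., 2008).
- **(F3)** For the Laplacian $L$ of a connected graph with $k$ edges, one can compute a Cholesky factorization of a matrix $L'$ with $L/2\preceq L'\preceq3L/2$. For failure probability $\pi$, its size and cost are $k\operatorname{polylog}(k/\pi)$. This is Theorem 3.1 of Kyng and Sachdeva (2016), restarting any run that exceeds twice its expected cost.

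**Sparsification.** In (7), the numbers $b_e^\top X^{-1}b_e$ sum to $p$, and they can be read off from $X^{-1}$. Sample $k=\tilde O(p)$ terms in proportion to them, and reweight so that the sum has mean $X$. Each sampled term is $\preceq(p/k)X$. By (F1) the sum satisfies

$$
X/2\preceq\tilde X\preceq3X/2 .
$$

Write $\tilde X=\sum_e\tilde b_e\tilde b_e^\top$. It comes from a connected graph on $\{0,\dots,p\}$ with $\tilde O(p)$ edges.

**The operator $Q$.** Apply (F3) to this graph, delete row and column $0$, and undo the diagonal scaling. The resulting matrix lies between $X/4$ and $9X/4$. Since $L'$ has kernel spanned by $\mathbf 1$, the factorization solves systems in this matrix in $\tilde O(p)$ operations.

Let $Z$ be $9/4$ times its inverse. Then $X^{-1}\preceq Z\preceq9X^{-1}$, so $H\preceq Q\preceq81H$. The product $ZYZ$ takes $2p$ applications of $Z$.

**The matrix $A$.** Apply (F2) to the same graph, with reciprocal weights as lengths. Let $T$ be the sum of $\tilde b_e\tilde b_e^\top$ over the tree edges. Then $0\prec T\preceq\tilde X$, and the graph of $T$ on $[p]$ is a forest. Effective resistance in a tree is path length, so $s_e=\tilde b_e^\top T^{-1}\tilde b_e$ is the stretch of $e$. Hence $s=\sum_es_e=\tilde O(p)$.

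Draw $k'$ independent pairs $(e,e')$ with probabilities $s_es_{e'}/s^2$. For the $l$-th pair set

$$
Y_l=\frac{s^2}{2k's_es_{e'}}\Big(\tilde b_e\tilde b_e^\top\otimes\tilde b_{e'}\tilde b_{e'}^\top+\tilde b_{e'}\tilde b_{e'}^\top\otimes\tilde b_e\tilde b_e^\top\Big).
$$

Then $\sum_l\mathbb EY_l=\tilde X\otimes\tilde X$ and $Y_l\preceq(s^2/k')\,T\otimes T$. Apply (F1) with $B=p\,T\otimes T+\tilde X\otimes\tilde X$ and $\beta=s^2/(k'p)$. It suffices to take $k'=\tilde O(s^2/p)=\tilde O(p)$.

The matrix $A=8(p\,T\otimes T+\sum_lY_l)$ then satisfies $4B\preceq A\preceq12B$. Therefore

$$
X\otimes X\preceq A\preceq27(p+1)\,X\otimes X\preceq41p\,X\otimes X .
$$

Inverting gives (3). The sparsity and symmetry claims hold by construction. ∎

### A.8 Proof of Lemma 3.2

**Embedding in a grid.** Give each tree of the forest a block of consecutive integers in $[p]$, of length equal to its size. Assign the whole block to a centroid of the tree. Delete the centroid and recurse on disjoint sub-blocks.

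Each vertex $i$ receives an interval $I_i$. Adjacent vertices receive nested intervals, and each integer lies in at most $n_0=1+\log_2p$ intervals.

Represent the variable $(i,j)$ by the rectangle of cells $I_i\times I_j$. Variables coupled by $B$ have intersecting rectangles, and each cell lies in at most $n_0^2$ rectangles.

Pad the grid so that its side is a power of two. For a dyadic square $\square$ of side $a$, define two sets of variables.

- $o(\square)$ contains those whose rectangle has $\square$ as its smallest containing dyadic square.
- $\partial(\square)$ contains those whose rectangle meets $\square$ without being contained in it.

If $a>1$, a rectangle of the first kind crosses a midline of $\square$. A rectangle of the second kind contains a perimeter cell. Thus $|o(\square)|\le2an_0^2$ and $|\partial(\square)|\le4an_0^2$. Also $\partial(\square')\subseteq o(\square)\cup\partial(\square)$ for each child $\square'$ of $\square$.

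**Factorization.** Eliminate the blocks $o(\square)$ in order of increasing side. By induction, when $o(\square)$ is eliminated it is coupled only to $\partial(\square)$. Its elimination therefore changes only entries indexed by $\partial(\square)\times\partial(\square)$.

This gives $B=C\,\Xi\,C^\top$, with $C$ unit block lower triangular and $\Xi$ block diagonal. A square of side $a$ costs $\tilde O(a^\omega)$ operations and $\tilde O(a^2)$ memory, and there are $O(p^2/a^2)$ such squares. So the factorization costs $\tilde O(p^\omega)$. Its size, and the cost of a solve, are $\tilde O(p^2)$.

**Entries of $B^{-1}$.** Consider forward substitution on a coordinate vector $e_k$. It visits one square of each side, starting from the square that owns $k$. At a square $\square$ of side $a$, the running vector is supported on $o(\square)\cup\partial(\square)$, and it is multiplied by a matrix of order $\tilde O(a)$. So $C^{-1}e_k$ has $\tilde O(p)$ nonzero entries.

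Process $b=\tilde O(p)$ coordinate vectors together. If $b_\square$ of them visit $\square$, blocked multiplication costs $\tilde O(a^2b_\square^{\omega-2}+a^{\omega-1}b_\square)$ there. Summing over all squares gives

$$
\tilde O(p^2b^{\omega-2}+p^{\omega-1}b)=\tilde O(p^2b^{\omega-2}).
$$

Applying $\Xi^{-1}$ has the same cost. Store the results for every index that occurs in an added term. This takes $\tilde O(p^2)$ memory.

The entry $(B^{-1})_{kl}=\langle C^{-1}e_k,\Xi^{-1}C^{-1}e_l\rangle$ is a sum over the squares visited by both $k$ and $l$. For each side $a$, stack the pieces of the $b$ new vectors as rows, and those of all stored vectors as columns, padding with zeros. Multiply these $b\times\tilde O(p)$ and $\tilde O(p)\times\tilde O(p)$ matrices, and discard the entries whose two squares differ. Summing over $a$ gives all entries of $B^{-1}$ between new and stored indices, in $\tilde O(p^2b^{\omega-2})$ operations.

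**Updates.** Write the current matrix as $B+U\Sigma U^\top$, with $\Sigma$ a diagonal matrix of signs. By the Woodbury identity, its inverse is

$$
B^{-1}-B^{-1}UK^{-1}U^\top B^{-1},\qquad K=\Sigma+U^\top B^{-1}U .
$$

The matrix $K$ is nonsingular because the current matrix is. We store $K^{-1}$, which has order $\tilde O(p)$, so a solve costs $\tilde O(p^2)$.

A batch adds $b$ rows and columns to $K$, and the previous paragraph computes them. The block inverse formula updates $K^{-1}$ using rectangular products of cost $\tilde O(p^2b^{\omega-2})$. It also needs the inverse of a nonsingular symmetric $b\times b$ Schur complement $K'$. We compute this as $K'(K'^2)^{-1}$, in $O(b^\omega)$ operations. ∎

### A.9 Proof of Lemma 3.3

Building the model costs $\tilde O(p^\omega)$. There are $N=\tilde O(\sqrt p)$ inner iterations. Each uses $\tilde O(1)$ products with $P$ and $Q$, which cost $\tilde O(p^2)$ by Lemmas 3.1 and 3.2. Each also uses $\tilde O(1)$ solves with $\Pi/h+\bar\Lambda$. For $\alpha=ht/(2+2t)$,

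$$
(\Pi/h+\bar\Lambda)^{-1}=\bar\Lambda^{-1}-\bar\Lambda^{-1}(\alpha A+\bar\Lambda^{-1})^{-1}\bar\Lambda^{-1}.
$$

We maintain $\alpha A+\bar\Lambda^{-1}$ by Lemma 3.2. The base matrix is $8\alpha p\,T\otimes T$ plus the initial diagonal. The terms $\alpha a_la_l^\top$ form the first batch, and later batches are changes of diagonal entries.

It remains to choose $\bar\Lambda=\operatorname{diag}(\bar x_i^{-2})$. Let $\ell_k=\log|x_k|$, taken entrywise. Since $\|\tau d\|_\Lambda\le1/2$, we have $\|\ell_{k+1}-\ell_k\|_2\le1$.

Put $L=1+\lceil\log_2N\rceil$ and start with $\bar x=x_0$. At time $k\geq1$, for every $j$ such that $2^j$ divides $k$, reset $\bar x_i$ to $x_{k,i}$ whenever

$$
|\ell_{k,i}-\ell_{k-2^j,i}|\ge1/(2L).
$$

The time since the last reset of a coordinate splits into at most $2L$ aligned dyadic intervals, none of which triggered a reset. So $|\log(\bar x_i/x_{k,i})|\le1$, as Section 3.2 requires.

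The test at scale $j$ resets at most $4L^24^j$ coordinates, and it is run at most $N/2^j$ times. There are thus $\tilde O(N^2)=\tilde O(p)$ resets in total. Their cost is

$$
\sum_{j:\,2^j\le N}\frac N{2^j}\,\tilde O\big(p^2\,4^{j(\omega-2)}\big)=\tilde O\big(p^2(N+N^{2\omega-4})\big)=\tilde O(p^{5/2}+p^\omega).
$$

One past vector per scale is stored, so the memory is $\tilde O(p^2)$.

Finally, the starting point and the linear term of $M$ are symmetric. The operators $P$ and $Q$, the barrier and the reset rule all commute with transposition. Hence every iterate is symmetric. ∎
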